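\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\En}{\mathcal E}
\newcommand{\Pv}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\var}{\operatorname{var}}

\begin{document}
\title{On the price of unknown dependence for trend and derivative estimation in arbitrarily spaced time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For irregularly sampled time series, the best weights for estimating the trend depend strongly on the unknown autocovariance of the errors. We study the cost of not knowing it, for arbitrary sampling times in $\{1,\dots,T\}$. For a Gaussian series with convex autocovariance, of short or long memory, and a trend with known modulus of continuity, one estimator attains the known-covariance pointwise minimax risk within a factor $C\log T$ on every design. In the worst case over designs this order is sharp, already for a constant trend. The corresponding factor for linear estimators based on $N$ observations has order $\sqrt N$. With the best weighted average as benchmark and $\log(NT)$ in place of $\log T$, the upper bound extends to repeated series with subordinated errors of unknown bounded Hermite rank. This extension assumes moment and nondegeneracy conditions, and a benchmark risk below a power of $1/\log(NT)$. For the slope of a linear trend there are designs on which every estimator loses a factor of at least $cN^{1/4}$. A logarithmic bound for derivatives is recovered, relative to a finite list of covariances, when the model contains random curves from the same smoothness class as the trend.
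\end{abstract}

\section{Introduction}
Repeated time series are commonly described by a functional data model. Each of $n$ independent subjects has its own random curve $\mu+\xi_i$ on $[0,1]$, and the data are
$$Y_{ij}=\mu(t_{ij})+\xi_i(t_{ij})+\epsilon_{ij},$$
where $t_{ij}=T_{ij}/T$ are rescaled integer times. The case $n=1$, $\xi_1=0$ is nonparametric regression for a single series. It includes the recovery of an individual curve.

Beran and Liu (2014) study this model with Gaussian long-memory errors. Men\'endez et al.\ (2010) treat one unequally spaced series whose errors are a time-dependent function of a Gaussian process. Liu and Houwing-Duistermaat (2018) combine the two settings and analyse kernel estimators of $\mu$ and its derivatives. Their assumptions tie the longest gap between observations to the shortest. Their bandwidth conditions involve the memory parameter $d$ and the Hermite rank $q$, and they point out that $q$ is not known in applications.

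The health records that motivate their work often come in bursts. Unknown dependence then affects much more than the bandwidth. If $(1-2d)q<1$, an average of $m$ consecutive observations is about as precise as an average of $m^{(1-2d)q}$ widely separated ones. The weight that a burst deserves thus depends on $d$ and $q$ through a power of its length. Moreover, the design may contain too few informative pairs at a given lag for the covariance there to be estimated.

Earlier results largely avoid this difficulty through the design. For equidistant times and long memory, least squares loses only a constant factor against generalized least squares in polynomial regression, and efficient weights are available; see Adenstedt (1974), Yajima (1988), Dahlhaus (1995) and Ginovyan (2026). Hall and Hart (1990) give the nonparametric rate. Dette et al.\ (2009) consider designs with a limiting density. In functional data analysis, Cai and Yuan (2011) and Golovkine et al.\ (2021) treat common and independent random designs. For independent observations with unknown unequal variances, on the other hand, the loss in estimating a common mean can be polynomial (Chierichetti et al.\ 2014, Compton and Valiant 2023).

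We ask how much is lost by not knowing the dependence when the design is arbitrary. We assume only that the correlation is convex, without a parametric form or a rate of decay. With $N$ denoting the total number of observations, the answers are as follows.
\begin{itemize}
\item For one Gaussian series and a trend with known modulus of continuity, the pointwise minimax risk with known covariance is determined, up to absolute constants, by a capacity of the sampling times (Theorem \ref{known}). An estimator that does not use the covariance attains this risk within a factor $C\log T$ (Corollary \ref{gauss}).
\item The main result, Theorem \ref{main}, bounds the risk by $C\log(NT)$ times the same capacity expression for repeated series with Gaussian random curves and time-varying subordinated errors. It requires a bounded Hermite rank, six moments and a leading Hermite coefficient bounded below. Unless the transformation is a multiple of a Hermite polynomial, it also requires the capacity expression to be below a power of $1/\log(NT)$.
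\item For one Gaussian series with constant trend, the worst-case loss over designs has exact order $\log T$. For linear estimators it has order $\sqrt N$ (Theorem \ref{sharp}).
\item For the slope of a linear trend, some designs force a loss of at least $cN^{1/4}$ (Theorem \ref{slope}). If the model contains Gaussian random curves as smooth as the trend and the errors satisfy a kurtosis bound, then derivatives can be estimated with a logarithmic loss relative to any finite list of covariances (Theorem \ref{curves}).
\end{itemize}

Several tools are borrowed. The study of linear estimation under convex correlation goes back to H\'ajek (1956). Comparing energies on the line with energies on a tree is standard in potential theory (Pemantle and Peres 1995). Intervals based on a few group estimates are used by Ibragimov and M\"uller (2010) and Kuchibhotla et al.\ (2024). Intersecting intervals of decreasing length is the method of Lepski (1990), in the form of Goldenshluger and Nemirovski (1997). The logarithmic lower bound follows the idea of Brown and Low (1996).

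Section 2 defines the model and the estimator. Section 3 states the results, Section 4 discusses their limits, and the Appendix contains the proofs.

\section{Definitions}
\subsection{The model}
Subject $i$ is observed at distinct deterministic times $T_{ij}\in\{1,\dots,T\}$, $j=1,\dots,N_i$, where $T\ge2$. We write $x=(i,j)$ and $t_x=T_x/T$. The set of all indices $x$ is the design $D$, and $N=|D|$. Put $|x-y|=|T_x-T_y|$ if $x$ and $y$ belong to the same subject, and $|x-y|=\infty$ otherwise. The observations are
\begin{equation}\label{model}
Y_x=\mu(t_x)+e_x,\qquad e_x=\xi_i(t_x)+\epsilon_x,\qquad \epsilon_x=G(Z_i(T_x),t_x).
\end{equation}
The components are as follows.
\begin{itemize}
\item The $\xi_i$ are i.i.d.\ centred Gaussian processes with continuous paths, possibly zero. We put $\lambda=E\sup_s\xi_i(s)^2$.
\item The $Z_i$ are i.i.d.\ stationary Gaussian sequences with mean zero, variance one and correlation function $\rho$. They are independent of the $\xi_i$.
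\item For each $s\in[0,1]$, $G(\cdot,s)=\sum_{l\ge q}c_l(s)H_l/l!$, where the $H_l$ are the Hermite polynomials and $q\ge1$ is the Hermite rank.
\end{itemize}
We estimate $\mu$ at a fixed point $t\in[0,1]$. Except in Section 3.4, $\mu$ belongs to
$$\mathcal H(\omega)=\{\mu:\ |\mu(s)-\mu(s')|\le\omega(|s-s'|)\text{ for all }s,s'\}.$$
Here $\omega$ is a known continuous, concave, nondecreasing function on $[0,\infty)$ with $\omega(0)=0$. This covers H\"older classes of order at most one, and $\omega\equiv0$ gives constant trends. The observations whose bias is guaranteed to be at most $r$ form the window
$$D_r=\{x\in D:\ \omega(|t_x-t|)\le r\}.$$

\subsection{The estimation}
Let $\Pv(A)$ be the set of probability vectors supported in $A\subset D$. Write $u\cdot Y=\sum_xu_xY_x$ and $u(I)=\sum_{x\in I}u_x$. Put $\Lambda=\log(NT)$ and $L=\lceil\log_2T\rceil$. The estimator uses two constants $C_0,C_1$. Let $\kappa$ be the smallest multiple of four exceeding $C_0\Lambda$.

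For $0\le k\le L$, the \emph{cells of level $k$} of a window $A$ are the nonempty sets
$$\{x\in A:\ x\text{ belongs to subject }i,\ m2^k<T_x\le(m+1)2^k\}.$$
Cells of level $0$ are single observations, and cells of level $L$ correspond to subjects. For $x,y$ of the same subject, let $k(x,y)$ be the lowest level at which they share a cell.

A \emph{profile} is a nonincreasing sequence $h=(h_0,\dots,h_L)$ with values in $\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$. It serves as a trial covariance. There are at most $2^{L+1+\lceil\log_2N\rceil}\le8NT$ profiles. In the following construction, ties are broken by a fixed rule.
\begin{enumerate}
\item \emph{Weights.} For a window $A$, a profile $h$ and a cell $I$, let $u_I$ minimize
$$\En_h(u)=\sum_{x,y}u_xu_yh_{k(x,y)}$$
over $\Pv(I)$. Put $a_I=1/\En_h(u_I)\in(0,1]$.

\item \emph{Schemes.} Take the highest level $k$ whose cells satisfy $\sum_Ia_I\ge4\kappa$. If there is none, discard $(A,h)$. Keep either the cells with even $m$ or those with odd $m$, whichever have the larger total of $a_I$. From them form, greedily, $\kappa$ disjoint groups $g$ with $1\le\sum_{I\in g}a_I<2$. Put
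$$u_g=\sum_{I\in g}a_Iu_I\Big/\sum_{I\in g}a_I .$$
We call $(u_1,\dots,u_\kappa)$ a \emph{scheme of level $k$ on $A$}. Its cells are at mutual distance greater than $2^k$. Its mean and spread are given by
$$\bar Y=\frac1\kappa\sum_gu_g\cdot Y,\qquad S^2=\frac1\kappa\sum_g(u_g\cdot Y-\bar Y)^2 .$$

\item \emph{Selection.} Let $r\in2^{\mathbb Z}$ and $D_r\ne\emptyset$. Among the schemes on $D_r$ with $S\le2r$, choose one of highest level and let $\hat\mu_r$ be its mean. If there is none, let $\hat\mu_r=Y_{x_0}$, where $x_0$ is an observation nearest to $t$. Put
$$J_r=[\hat\mu_r-C_1r,\ \hat\mu_r+C_1r].$$
If $D_r=\emptyset$, put $J_r=\mathbb R$.

\item \emph{Intersection.} The compact intervals $\bigcap_{r'\ge r}J_{r'}$ are nested, and they are nonempty for large $r$. The estimator $\hat\mu(t)$ is the midpoint of the intersection of all the nonempty ones.
\end{enumerate}

\begin{remark}
The spread of a scheme reveals fluctuations that are faster than the separation of its groups. Slower fluctuations may shift all groups together, so they act as a bias whose size decreases with the level. A search among many schemes could pick a stretch of data where this bias is unusually large. Step 3 prevents this: if there were many suitable stretches, they could be combined into an acceptable scheme of higher level.
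\end{remark}

\section{Finite-sample results}
\subsection{Assumptions}
We call a function on $\{0,1,2,\dots\}$ a \emph{convex covariance} if it is nonnegative, nonincreasing, convex and positive at zero. Fix $K\ge2$. We assume:
\begin{itemize}
\item (E1) $\rho$ is a convex covariance.
\item (E2) $q\le K$, and there is $\sigma>0$ such that $c_q(s)\ge\sigma$ and $\|G(Z_1(1),s)\|_6\le K\sigma$ for all $s$.
\end{itemize}
Put $\gamma(\nu)=\lambda+\sigma^2\rho(\nu)^q$ for finite $\nu$, and $\gamma(\infty)=0$. Define the energy and the capacity by
$$\En(u)=\sum_{x,y}u_xu_y\gamma(|x-y|),\qquad \cp(A)=1\Big/\min_{u\in\Pv(A)}\En(u),\qquad\cp(\emptyset)=0 .$$
Our benchmark is the oracle risk
\begin{equation}\label{oracle}
R=\inf_{r>0}\Big\{r^2+\frac1{\cp(D_r)}\Big\}.
\end{equation}
The last assumption involves a small constant $\varepsilon_0>0$ depending only on $K$.
\begin{itemize}
\item (E3) Either $G(\cdot,s)$ is a multiple of $H_q$ for each $s$, or $R\le\varepsilon_0\sigma^2\Lambda^{-q-1}$.
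\end{itemize}

\begin{remark}
Condition (E1) holds for white noise, positively correlated AR(1) processes, long-memory fractional Gaussian noise, FARIMA$(0,d,0)$ and $\rho(\nu)=(1+\nu)^{2d-1}$, where $0<d<\frac12$. It is preserved by mixtures and products. Condition (E2) requires no smoothness of $G$ in either argument. Condition (E3) always holds for Gaussian errors. It holds for large $NT$ whenever $R/\sigma^2$ decays like a power of $NT$.
\end{remark}

\begin{remark}\label{smoother}
We have $|\mathrm{cov}(e_x,e_y)|\le K^2\gamma(|x-y|)$. If $\xi_i=0$ and $G$ does not depend on time, the covariance is also at least $\gamma(|x-y|)/q!$. Under the covariance $\gamma$, a weighted average $u\cdot Y$ with $u\in\Pv(D)$ has maximal risk $b^2+\En(u)$ over $\mathcal H(\omega)$, where $b=\sum_xu_x\omega(|t_x-t|)$. Since $u(D_r)\ge\frac12$ for $r>2b$, restricting $u$ to $D_r$ gives $R\le4(b^2+\En(u))$. So $R$ is, within a factor four, the risk of the best weighted average. These averages include all normalized nonnegative kernel estimators, with any bandwidth and any weighting of the subjects.
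\end{remark}

\subsection{Risk of $\hat\mu$}
The first theorem compares $R$ with the risk of arbitrary estimators.

\begin{theorem}\label{known}
Let $\gamma$ be a convex covariance, and let $e$ be centred Gaussian with known covariance $\gamma(|x-y|)$. Let $R^*$ be the minimax mean squared error for $\mu(t)$ over $\mathcal H(\omega)$. Suppose that all subjects have the same sampling times, as is the case for $n=1$, or that $\omega\equiv0$. Then
$$R/32\le R^*\le R .$$
If $\omega\equiv0$, then $R$ is the variance of the best linear unbiased estimator.
\end{theorem}

For example, let $n=1$, $D=\{1,\dots,T\}$, $\gamma(\nu)\asymp(1+\nu)^{-\alpha}$ with $0<\alpha<1$, and $\omega(s)=s^\beta$. A run of $m$ consecutive times has capacity of order $m^\alpha$. So (\ref{oracle}) gives the familiar long-memory rate $T^{-2\alpha\beta/(2\beta+\alpha)}$.

The next theorem is the main result. The estimator does not use $\rho$, $G$, $q$, $\sigma$ or the law of the curves.

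\begin{theorem}\label{main}
There are positive constants $C_0,C_1,\varepsilon_0,C$, depending only on $K$, with the following property. For every $n\ge1$, every design, every $t$ and every model (\ref{model}) satisfying (E1)--(E3),
$$\sup_{\mu\in\mathcal H(\omega)}E\big(\hat\mu(t)-\mu(t)\big)^2\le C\log(NT)\,R .$$
\end{theorem}

Taking $n=1$, $\xi_1=0$, $G(z,s)=\sigma z$ and $K=2$, and using $N\le T$, we obtain the following.

\begin{corollary}\label{gauss}
For one series with stationary Gaussian errors, the maximal risk of $\hat\mu(t)$ over $\mathcal H(\omega)$ is at most $C(\log T)R^*$. This holds for all designs and all convex covariances, with an absolute constant $C$.
\end{corollary}

\subsection{Sharpness of the logarithmic factor}
Consider one series with stationary Gaussian errors, a class of trends and a quantity to be estimated. Let $R^*(\gamma)$ be the minimax risk when the covariance $\gamma$ is known. The \emph{price} $\Pi(D)$ is the infimum of the numbers $\Pi$ such that a single estimator has maximal risk at most $\Pi R^*(\gamma)$ for every convex covariance $\gamma$. Define $\Pi_{\rm lin}(D)$ in the same way, allowing only linear estimators. Their weights may be negative and may depend on the design.

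\begin{theorem}\label{sharp}
Let the trend be an unknown constant, which is to be estimated. There are absolute constants $c,C>0$ such that, for all sufficiently large $T$,
$$c\log T\le\max_{D\subset\{1,\dots,T\}}\Pi(D)\le C\log T .$$
Moreover, $\Pi_{\rm lin}(D)\le6\sqrt N$ for every design, and $\Pi_{\rm lin}(D)\ge c\sqrt N$ for some design $D\subset\{1,\dots,T\}$ with $N\ge T^{1/5}$.
\end{theorem}

\subsection{Derivatives}
Corollary \ref{gauss} does not extend to slopes, or even to values of an unrestricted linear trend.

\begin{theorem}\label{slope}
Consider one Gaussian series with trend $\mu(s)=\beta_0+\beta_1s$, where $(\beta_0,\beta_1)\in\mathbb R^2$. For all large integers $M$ there is a design with $N=3M$ and $T=M^8$ on which the price for estimating $\beta_1$ is at least $cN^{1/4}$. Here $c>0$ is absolute. The same holds for estimating $\mu(t)$ at a suitable $t\in[0,1]$.
\end{theorem}

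\begin{remark}
The lower bounds in Theorems \ref{sharp} and \ref{slope} each use two covariances of finite range. For a given design, adding a sufficiently small multiple of $(1+\nu)^{2d-1}$ to both does not affect the proofs. So the bounds remain true if the errors are known to have long memory with a given parameter $d$.
\end{remark}

In the functional data model the random curves are often taken to be as smooth as the trend, as in Liu and Houwing-Duistermaat (2018). This changes the answer, because splitting the subjects at random then adds no more variance than the curves themselves can. Let $\mathcal M$ be a known ball centred at zero in $C^{s}[0,1]$, and let $0\le v\le s$. We replace the previous assumptions by:
\begin{itemize}
\item (M1) $\mu\in\mathcal M$ and $\xi_i=\sum_l\xi_{il}\phi_l$, with independent $N(0,\lambda_l)$ scores, $\sum_l\lambda_l\le1$ and $\phi_l\in\mathcal M$. The $\phi_l$ need not be orthonormal.
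\item (M2) Every linear combination $X$ of the errors $\epsilon_x$ of one subject satisfies $\|X\|_4\le K\|X\|_2$.
\end{itemize}
For a positive definite matrix $\Gamma$ that is block diagonal over subjects, let $R_v(\Gamma)$ be the minimax risk for $\mu^{(v)}(t)$ when $\epsilon\sim N(0,\Gamma)$. The maximum is taken over the trends and curves in (M1).

\begin{theorem}\label{curves}
For every design and every list $\Gamma_1,\dots,\Gamma_p$ of such matrices there is an estimator $\hat\theta$ with the following property. If (M1) and (M2) hold, and $A\Gamma_j-\mathrm{cov}(\epsilon)$ is positive semidefinite for some $j$ and $A\ge1$, then
$$E\big(\hat\theta-\mu^{(v)}(t)\big)^2\le CA\log(2np)\,R_v(\Gamma_j),$$
where $C$ depends only on $K$.
\end{theorem}

\begin{remark}
By hypercontractivity, (M2) holds for any $\rho$ if the $G(\cdot,s)$ are polynomials of bounded degree. Suppose also that the covariance depends on a fixed number of bounded parameters, such as $d$ and the Hermite coefficients. If its entries are uniformly Lipschitz in them and its eigenvalues are bounded below, a grid of mesh $1/T$ gives a bounded $A$ and $\log p=O(\log T)$.
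\end{remark}

\section{Final Remarks}
For Gaussian errors with convex covariance, no design makes the dependence worth more than a logarithmic factor when a level is estimated. For a slope it can be worth a power of the sample size. Obtaining the logarithmic factor on all designs requires weights that depend on the data.

The logarithm is sharp in the worst case over designs, and particular designs may allow less. The constants have not been tuned for practical use, and $\omega$ must be supplied. Outside the cases of Theorem \ref{known}, we claim for $R$ only the interpretation in Remark \ref{smoother}. We do not know whether (E3) can be dropped for a modified estimator, or whether the exponent $\frac14$ in Theorem \ref{slope} is the largest possible.

\section{Appendix}
The letters $c,C$ denote positive constants that may change from line to line and depend at most on $K$.

Since $\gamma\ge0$, every partition of $A$ into sets $I$ satisfies
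\begin{equation}\label{split}
\En(u)\ge\sum_I\frac{u(I)^2}{\cp(I)}\qquad(u\in\Pv(A)).
\end{equation}
By the Cauchy--Schwarz inequality, $\cp(A)\le\sum_I\cp(I)$. In particular $\cp(A)\le|A|/\gamma(0)$. Together with (\ref{oracle}), this gives
\begin{equation}\label{basic}
R\ge\frac{\gamma(0)}N,\qquad \cp(D_r)\ge\frac1{2R}\quad\text{if }r^2\ge2R .
\end{equation}

\subsection{Proof of Theorem \ref{known}}
The upper bound is obtained from the weighted averages that minimize $\En$ on $\Pv(D_r)$.

For the lower bound put $\delta=(R/2)^{1/2}$, so that $\cp(D_\delta)\le2/R$ by (\ref{oracle}). Let $b=\inf\{s:\omega(s)\ge\delta\}\in(0,\infty]$ and $\psi(s)=1-|s-t|/b$. Let $w$ minimize
$$\tfrac12\En(w)-\sum_xw_x\psi(t_x)$$
over $w\ge0$, and put $f_x=\sum_yw_y\gamma(|x-y|)$. The optimality conditions give $f_x\ge\psi(t_x)$, with equality where $w_x>0$. Hence the support of $w$ lies in $\{x:\psi(t_x)>0\}\subset D_\delta$, and $\En(w)\le\sum_xw_x$. Also $(\sum_xw_x)^2\le\cp(D_\delta)\En(w)$. Therefore
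\begin{equation}\label{smallenergy}
\En(w)\le\cp(D_\delta)\le2/R .
\end{equation}

Fix a subject and regard $f$ as a function of integer time. Between consecutive support points of $w$, the function $f$ is convex and $\psi$ is concave, so $f\le\psi$ there. Thus $f=\psi$ at all design points between the first and last support points.

To the right of the last support point, $f$ is convex and nonincreasing. In rescaled time, its slope from that point to the next design point is at least $-1/b$, because $f\ge\psi$ at design points. By convexity, all later slopes between design points lie in $[-1/b,0]$. The left side is symmetric. So on the design points $f$ is $(1/b)$-Lipschitz and $\max(\psi,0)\le f\le1$. This also holds if $w$ vanishes for this subject.

It follows that $f$ extends to a $(1/b)$-Lipschitz function $F:[0,1]\to[0,1]$ with $F(t)=1$. If all subjects have the same times, we take the same $w$ and $F$ for each. If $\omega\equiv0$, then $b=\infty$ and $F\equiv1$ for each subject. By concavity of $\omega$,
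$$\delta|F(s)-F(s')|\le\delta\min(1,|s-s'|/b)\le\omega(|s-s'|).$$
So both $0$ and $\delta F$ belong to $\mathcal H(\omega)$. The Kullback--Leibler divergence between the two laws of the data is $\delta^2\En(w)/2\le\frac12$, and their total variation distance is at most $\frac12$. The two-point bound gives $R^*\ge\delta^2/16=R/32$.

If $\omega\equiv0$, then $f\equiv1$. Every real vector $u$ with $\sum_xu_x=1$ then satisfies $1=(u\cdot f)^2\le\En(u)\En(w)$. By (\ref{smallenergy}), $\En(u)\ge1/\cp(D)=R$. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}
Put $\gamma_k=\gamma(\lfloor2^{k-1}\rfloor)$ for $0\le k\le L$.

Call a random variable \emph{tame} if $\|X\|_4\le C\|X\|_2$. Polynomials of bounded degree in Gaussian variables are tame, by hypercontractivity. A sum of two orthogonal tame variables is tame, and so is any sum of independent centred variables that are tame with a common constant. For tame $X$,
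\begin{equation}\label{pz}
P\big(X^2\ge\tfrac12EX^2\big)\ge c,\qquad\text{and}\qquad P(X\ge0),\ P(X\le0)\ge c\ \text{ if }EX=0 .
\end{equation}
The first bound is the Paley--Zygmund inequality. The others follow from $EX_+=EX_-=\frac12E|X|\ge c\|X\|_2$ and the Cauchy--Schwarz inequality.

The first lemma is a weighted form of an estimate of Nourdin and Nualart (2020).

\begin{lemma}\label{moment}
Let $W_x$ be jointly Gaussian standard normal variables with correlations $\rho_{xy}\ge0$. Let the functions $F_x$ be orthogonal to the polynomials of degree less than $q$. For $u\ge0$ and $p\in\{4,6\}$,
$$\Big\|\sum_xu_xF_x(W_x)\Big\|_p^2\le C\max_x\|F_x(W_x)\|_p^2\sum_{x,y}u_xu_y\rho_{xy}^q .$$
\end{lemma}

\begin{proof}
Write $W_x=W(\varphi_x)$ for an isonormal process $W$. Let $\tilde F_x$ be obtained from the Hermite expansion of $F_x$ by replacing each $H_l$ by $H_{l-q}$. We use Lemmas 2.1 and 2.2 of Nourdin and Nualart (2020), including the bound given by the proof of the latter. They show that the sum is the $q$-fold divergence of $X=\sum_xu_x\tilde F_x(W_x)\varphi_x^{\otimes q}$, and that $\|\tilde F_x^{(j)}(W_x)\|_p\le C\|F_x(W_x)\|_p$ for $j\le q$. By Meyer's inequality, their (2.8), the $L^p$ norm of this divergence is at most $C\sum_{j=0}^q\|\nabla^jX\|_p$, where $\nabla$ is the Malliavin derivative. Finally,
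$$|\nabla^jX|^2=\sum_{x,y}u_xu_y\tilde F_x^{(j)}(W_x)\tilde F_y^{(j)}(W_y)\rho_{xy}^{q+j}.$$
Apply the inequalities of Minkowski and H\"older in $L^{p/2}$.
\end{proof}

Since the curves are Gaussian with covariances at most $\lambda$, Lemma \ref{moment} gives
\begin{equation}\label{six}
\|u\cdot e\|_6^2\le C\En(u)\qquad(u\in\Pv(D)).
\end{equation}

The second lemma separates the fast and slow parts of the errors at each level.

\begin{lemma}\label{scales}
There is $\varepsilon_1=\varepsilon_1(K)>0$ with the following property. Let $0\le k_0\le L$. Suppose that $k_0=L$, or that each $G(\cdot,s)$ is a multiple of $H_q$, or that $\gamma_{k_0}\le\varepsilon_1\sigma^2\Lambda^{-q}$. On a suitable probability space there are $\sigma$-fields $\F_k$ and events $B_k\in\F_k$, $k_0\le k\le L$, such that $\F_L$ is trivial and $B=\bigcap_kB_k$ has probability at least $1-2N^{-3}$. With
$$m_k(x)=E[e_x\mid\F_k],\qquad\zeta_k(u)=u\cdot(e-m_k),$$
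the following hold.
\begin{itemize}
\item[(a)] For a scheme of level $k$, the variables $\zeta_k(u_g)$ are independent given $\F_k$.
\item[(b)] On $B_k$, $\zeta_k(u)$ is tame given $\F_k$, for every $u\in\Pv(D)$. If $k<L$, then on $B_k$ also
$$\En(u)\le C\{\var(\zeta_k(u)\mid\F_k)+\gamma_k\}.$$
\item[(c)] For a cell $I$ of level $k$, $k_0\le k<L$, put $M_I=\max_{k\le k'<L}\max_{x\in I}|m_{k'}(x)|$. Then $\|M_I1_B\|_6^2\le C\gamma_k$.
\end{itemize}
\end{lemma}

\begin{proof}
By convexity,
$$\rho(\nu)=\sum_{\ell\in\{1,2,\dots,\infty\}}\pi_\ell(1-\nu/\ell)_+ ,$$
with probabilities $\pi_\ell=\ell\{\rho(\ell-1)-2\rho(\ell)+\rho(\ell+1)\}$ and $\pi_\infty=\lim_\nu\rho(\nu)$. We may therefore construct each $Z_i$ as a sum of independent Gaussian sequences with covariances $\pi_\ell(1-\nu/\ell)_+$.

For $k<L$ write $Z_i(T_x)=Z_k^+(x)+Z_k^-(x)$, where $Z_k^+$ collects the terms with $\ell>2^k$. Let $U_k$ be the variance of $Z_k^+$ and $\rho_k$ the covariance function of $Z_k^-$. Then
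\begin{equation}\label{top}
U_k\le2\rho(\lfloor2^{k-1}\rfloor),\qquad\sigma^2U_k^q\le2^q\gamma_k,\qquad0\le\rho_k\le\rho\le\rho_k+U_k ,
\end{equation}
and $\rho_k(\nu)=0$ for $2^k\le\nu\le\infty$. Let $\F_k$ be generated by $Z_k^+$ and the curves. This proves (a) for $k<L$. At level $L$ the groups consist of different subjects, so (a) holds there too.

We refer to the case where each $G(\cdot,s)$ is a multiple of $H_q$ as the Hermite case. In that case, and always for $k=L$, let $B_k$ be the whole space. Otherwise let $B_k=\{\max_x|Z_k^+(x)|\le\eta\}$, where $\eta=\eta(K)\le\frac18$ is chosen below. By (\ref{top}), $U_k\le2\varepsilon_1^{1/q}/\Lambda$. For small $\varepsilon_1$ we thus have $U_k\le\eta^2/(8\Lambda)\le\eta^2$. Hence $P(B^c)\le2NL(NT)^{-4}\le2N^{-3}$.

\emph{Proof of (b).} Let $k<L$ and consider first a general $G$. Given $\F_k$, we have $\epsilon_x=F_x(W_x)$, where
$$F_x(z)=G(a+\tau z,t_x),\quad a=Z_k^+(x),\quad\tau^2=1-U_k,\quad W_x=Z_k^-(x)/\tau .$$
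Let $p_{a,\tau}$ be the density of $N(a,\tau^2)$ with respect to $N(0,1)$. As $(a,\tau)\to(0,1)$, we have $\|p_{a,\tau}\|_3\to1$ and $H_q((\cdot-a)/\tau)p_{a,\tau}\to H_q$ in $L^2$, both under $N(0,1)$. By (E2) and H\"older's inequality we can therefore choose $\eta$ so that, conditionally on $\F_k$ and on $B_k$,
$$\|F_x(W_x)\|_4\le2K\sigma,\qquad E[F_x(W_x)H_q(W_x)]\ge\sigma/2 .$$
So the component of $\zeta_k(u)$ in the $q$th chaos has conditional variance at least
\begin{equation}\label{chaos}
\frac{\sigma^2}{4\,q!}\sum_{x,y}u_xu_y\{\rho_k(|x-y|)/\tau^2\}^q .
\end{equation}
Removing the Hermite components of degree less than $q$ is a bounded operation on $L^4$. By Lemma \ref{moment}, the part of $\zeta_k(u)$ in the chaoses of order at least $q$ has squared $L^4$ norm at most $C$ times (\ref{chaos}). This part is therefore tame. The remaining part is orthogonal to it and is a polynomial of degree less than $q$. Hence $\zeta_k(u)$ is tame.

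In the Hermite case, $\zeta_k(u)$ is conditionally a polynomial of degree at most $q$, so it is tame. Its $q$th chaos has variance $\sum u_xu_yc_q(t_x)c_q(t_y)\rho_k(|x-y|)^q/q!$. In both cases,
$$\var(\zeta_k(u)\mid\F_k)\ge c\sigma^2\sum_{x,y}u_xu_y\rho_k(|x-y|)^q .$$
The bound on $\En(u)$ follows from $\rho^q\le2^q(\rho_k^q+U_k^q)$, $\lambda\le\gamma_k$ and (\ref{top}). For $k=L$, use the argument above with $a=0$ and $\tau=1$, and add the independent Gaussian contribution of the curves.

\emph{Proof of (c).} Let $W$ be standard normal. Then
$$|EH_l(a+\tau W)|=\big|E(a+\mathrm i\sqrt{U_k}\,W)^l\big|\le l^{l/2}\big(|a|+\sqrt{U_k}\big)^l .$$
Also $|c_l(s)|\le K\sigma\sqrt{l!}$ and $l^l\le\mathrm e^ll!$. So the $l$th term of the expansion of $E[\epsilon_x\mid\F_k]$ is at most $K\sigma\{\sqrt{\mathrm e}(|a|+\sqrt{U_k})\}^l$ in absolute value. In the Hermite case there is only one term. Otherwise the expression in braces is less than $\frac12$ on $B_k$. Thus, on $B_k$,
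\begin{equation}\label{slow}
|m_k(x)|\le\sup_s|\xi_i(s)|+C\sigma\big(|Z_k^+(x)|+\sqrt{U_k}\big)^q .
\end{equation}
Within a subject, $E(Z_k^+(x)-Z_k^+(y))^2\le2U_k|x-y|/2^k$. The Sudakov--Fernique comparison with Brownian motion and Gaussian concentration give
$$\Big\|\max_{x\in I}|Z_k^+(x)|\Big\|_{6q}\le C\sqrt{U_k}.$$
The sequence $(Z_{k'}^+)_{k'\ge k}$ is a reversed martingale. By Doob's inequality the same bound holds with an additional maximum over $k'\ge k$. Finally, $U_{k'}\le U_k$ and $\|\sup_s|\xi_i(s)|\|_6^2\le C\lambda$. So (c) follows from (\ref{slow}) and (\ref{top}).
\end{proof}

The third lemma is deterministic. It provides a reference scheme with precise groups, and it shows that all precise averages concentrate on a set of cells of total weight $O(\kappa)$. From now on put
$$r_0^2=64\kappa R .$$
Let $k_0$ be the lowest level $k<L$ with $\gamma_k\le r_0^2$, and let $k_0=L$ if there is none.

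\begin{lemma}\label{geometry}
(a) For $u\ge0$ supported on one subject, $\En^*(u)=\sum_{x,y}u_xu_y\gamma_{k(x,y)}$ satisfies
$$\En(u)/3\le\En^*(u)\le2\En(u).$$
(b) Let $r\ge r_0$, $V\ge r_0^2$ and $|D_r|\ge4\kappa$. There is a profile whose scheme on $D_r$ exists, has level $k\ge k_0$ and satisfies $\En(u_g)\le4V$ for all $g$. If $k<L$, then, summing over all cells of level $k$ of $D_r$,
\begin{equation}\label{few}
\sum_Ia_I\le8\kappa,\qquad\sum_I\frac{u(I)^2}{a_I}\le1+\frac{4\En(u)}V\quad\text{for all }u\in\Pv(D_r).
\end{equation}
\end{lemma}

\begin{proof}
(a) Both energies are linear in $\gamma$. It suffices to treat $\gamma=1_{[0,\nu)}$ with $\nu\in\{1,2,\dots,\infty\}$. Let $m$ be the highest level with $\lfloor2^{m-1}\rfloor<\nu$. Then $\En^*(u)=\sum_Iu(I)^2$, summed over cells of level $m$. Each such cell splits into at most two parts of diameter less than $\nu$, so $\En^*\le2\En$. Two points at distance less than $\nu$ lie in the same cell or in adjacent cells, so $\En\le3\En^*$.

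(b) Let $h_k$ be the smallest of $1,2,4,\dots$ that is at least $\gamma_k/V$. This is a profile, since $\gamma_0/V\le N$ by (\ref{basic}). We have $\gamma_k/V\le h_k\le1+2\gamma_k/V$. By (a), $\En/(3V)\le\En_h\le1+4\En/V$ for probability vectors on one subject. Hence every cell satisfies
\begin{equation}\label{cell}
\En(u_I)\le\frac{3V}{a_I},\qquad\frac1{a_I}\le1+\frac4{V\cp(I)} .
\end{equation}

We claim that $\sum_Ia_I\ge4\kappa$ at level $k_0$. If $k_0=0$, then $h\equiv1$ and the sum equals $|D_r|$. If $k_0\ge1$, then $\gamma_{k_0-1}>r_0^2$. A cell $I$ of level $k_0$ splits into at most four parts of diameter at most $\lfloor2^{k_0-2}\rfloor$. Therefore $\cp(I)\le4/r_0^2$, and (\ref{cell}) gives $a_I\ge r_0^2\cp(I)/8$. By subadditivity and (\ref{basic}),
$$\sum_Ia_I\ge r_0^2\cp(D_r)/8\ge4\kappa .$$

So the scheme exists and has level $k\ge k_0$. Between different cells of the scheme, $\gamma$ is zero if $k=L$, and is at most $\gamma_k\le r_0^2\le V$ otherwise. By (\ref{cell}),
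$$\En(u_g)\le3V\Big/\sum_{I\in g}a_I+V\le4V .$$
Let $k<L$. The total of $a_I$ at level $k+1$ is less than $4\kappa$. Each cell of that level contains at most two cells of level $k$, and $a_I$ is monotone in $I$. This proves the first part of (\ref{few}). The second part follows from (\ref{cell}) and (\ref{split}).
\end{proof}

We now prove the theorem. The constant $C_0$ is chosen in Step 1, using constants that depend only on $K$. We then take $\varepsilon_0$ so small that the second alternative in (E3) implies $r_0^2\le\varepsilon_1\sigma^2\Lambda^{-q}$. Thus Lemma \ref{scales} applies to $k_0$.

\medskip\noindent\emph{Step 1: a good event for all schemes.}
Consider a scheme of level $k\ge k_0$. Number its groups so that $\En(u_1)\le\dots\le\En(u_\kappa)$. We claim that, conditionally on $\F_k$ and on $B_k$, the following hold with probability at least $1-C\exp(-c\kappa)$.
\begin{itemize}
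\item[(i)] Among the $\zeta_k(u_g)$ with $g\le\kappa/2$, at least $c\kappa$ are nonnegative and at least $c\kappa$ are nonpositive.
\item[(ii)] If $k<L$, then $\En(u_{\kappa/2})\le C(S^2+r_0^2)$.
\end{itemize}
Property (i) follows from Lemma \ref{scales}(a),(b), (\ref{pz}) and Hoeffding's inequality.

For (ii), divide the indices $g>\kappa/2$ into $\kappa/4$ pairs $(g,g')$. The differences $u_g\cdot Y-u_{g'}\cdot Y$ are conditionally independent. Each is a constant plus two independent centred tame variables, so it is tame. By Lemma \ref{scales}(b), its conditional second moment is at least $c\En(u_{\kappa/2})-r_0^2$. By (\ref{pz}) and Hoeffding's inequality, with the stated probability a fixed positive fraction of the squared differences are at least half this number. The sum of the squared differences is at most $2\kappa S^2$, which gives (ii).

There are at most $N$ nonempty windows, and so at most $8N^2T$ schemes. Let $\Omega$ be the event that $B$ occurs and that (i) and (ii) hold for all schemes of level at least $k_0$. For $C_0$ large enough,
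\begin{equation}\label{omega}
P(\Omega^c)\le CN^{-3}.
\end{equation}

Suppose that $\Omega$ occurs, and consider a scheme on $D_r$ of level $k\ge k_0$ with $S\le2r$. For a group with $\zeta_k(u_g)\le0$,
$$\bar Y-\mu(t)\le|\bar Y-u_g\cdot Y|+r+u_g\cdot|m_k| .$$
Average this over the nonpositive groups in (i), and argue symmetrically with the nonnegative ones. Since $\sum_g|\bar Y-u_g\cdot Y|\le\kappa S$, we obtain
\begin{equation}\label{accepted}
|\bar Y-\mu(t)|\le Cr+\frac C\kappa\sum_{g\le\kappa/2}u_g\cdot|m_k| .
\end{equation}

\noindent\emph{Step 2: coverage of one interval.}
We show that, for $C_1\ge2$ large enough and every dyadic $r\ge r_0$,
\begin{equation}\label{cover}
P\big(\Omega,\ \mu(t)\notin J_r\big)\le C(r_0/r)^3 .
\end{equation}
By (\ref{basic}), $D_r$ is nonempty. If $|D_r|<4\kappa$, there is no scheme on $D_r$ and $\hat\mu_r=Y_{x_0}$. In this case $1/(2R)\le\cp(D_r)\le4\kappa/\gamma(0)$, so $\gamma(0)\le r_0^2$. By (\ref{six}), $P(|e_{x_0}|>r)\le C(r_0/r)^6$, and (\ref{cover}) follows.

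Otherwise apply Lemma \ref{geometry}(b) with $V=rr_0$. Let $k$ be the level of the resulting reference scheme and let $a_I$ be its cell weights. These are deterministic. The spread of the reference scheme satisfies
$$S\le r+\Big\{\frac1\kappa\sum_g(u_g\cdot e)^2\Big\}^{1/2}.$$
By (\ref{six}), the average in braces has $L^3$ norm at most $CV$. Hence this scheme has $S\le2r$ except with probability $C(V/r^2)^3=C(r_0/r)^3$.

Suppose that it does and that $\Omega$ occurs. The selected scheme $(\hat u_g)$ then has level $\hat k\ge k$. If $\hat k=L$, then $m_{\hat k}=0$, and (\ref{accepted}) gives $|\hat\mu_r-\mu(t)|\le Cr$.

If $\hat k<L$, then (ii) gives $\En(\hat u_g)\le Cr^2$ for $g\le\kappa/2$. By (\ref{few}), $\sum_I\hat u_g(I)^2/a_I\le Cr/r_0$, where $I$ runs over the cells of the reference level $k$. The Cauchy--Schwarz inequality yields
$$\hat u_g\cdot|m_{\hat k}|\le\sum_I\hat u_g(I)M_I\le C\Big(\frac r{r_0}\sum_{I:\ \hat u_g(I)>0}a_IM_I^2\Big)^{1/2}.$$
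Because $\hat k\ge k$, each cell of level $k$ meets at most one selected group. Therefore
$$\frac1\kappa\sum_{g\le\kappa/2}\hat u_g\cdot|m_{\hat k}|\le C\Big(\frac r{r_0}\Psi\Big)^{1/2},\qquad\Psi=\frac1\kappa\sum_Ia_IM_I^2 .$$
The variable $\Psi$ does not depend on which scheme was selected. By (\ref{few}) and Lemma \ref{scales}(c), $\|\Psi1_B\|_3\le C\gamma_k\le Cr_0^2$. So $P(B,\ \Psi>rr_0)\le C(r_0/r)^3$. When $\Psi\le rr_0$, (\ref{accepted}) again gives $|\hat\mu_r-\mu(t)|\le Cr$. This proves (\ref{cover}).

\medskip\noindent\emph{Step 3: the risk.}
If $\mu(t)\in J_{r'}$ for all dyadic $r'\ge r$, then $\hat\mu(t)\in J_r$. If also $D_r\neq\emptyset$, this gives $|\hat\mu(t)-\mu(t)|\le2C_1r$. Summing (\ref{cover}) over $r'\ge r$, we get
$$P\big(\Omega,\ |\hat\mu(t)-\mu(t)|>2C_1r\big)\le C(r_0/r)^3$$
for dyadic $r\ge r_0$. Hence $E[(\hat\mu(t)-\mu(t))^21_\Omega]\le Cr_0^2\le C\Lambda R$.

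Every $\hat\mu_r$ is a weighted average of observations in $D_r$. So $\mu(t)\in J_r$ whenever $r\ge\max_x|e_x|$, and in every case $|\hat\mu(t)-\mu(t)|\le4C_1(r_0+\max_x|e_x|)$. By H\"older's inequality, (\ref{six}), (\ref{omega}) and (\ref{basic}),
$$E\big[\max_xe_x^2\,1_{\Omega^c}\big]\le CN^{1/3}\gamma(0)P(\Omega^c)^{2/3}\le CR .$$
This completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{sharp}}
Here and in the next proof we use a standard consequence of Pinsker's inequality. If all eigenvalues of $\Sigma$ are at least one, then
\begin{equation}\label{tv}
d_{TV}\big(N(m,\Sigma),N(m',\Sigma')\big)\le C\big(|m-m'|+\|\Sigma-\Sigma'\|_F\big),
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. Write $\Delta_\ell(\nu)=(1-\nu/\ell)_+$, so that $\Delta_1$ is the covariance of standard white noise.

\emph{Arbitrary estimators.} The upper bound is Corollary \ref{gauss}. For the lower bound put $M=\lfloor(T/2)^{1/9}\rfloor$ and $\ell=M^8$. Let $D$ consist of the burst $\{1,\dots,M^2\}$ and the grid $\{2\ell,3\ell,\dots,(M+1)\ell\}$. Then $N=M^2+M\ge T^{1/5}$ for large $T$. Put $\tau^2=(\log M)/(8M)$ and $\gamma=\Delta_1+\tau^2\Delta_\ell$. The overall mean and the mean over the grid show that
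$$R^*(\Delta_1)\le M^{-2},\qquad R^*(\gamma)\le2/M .$$

Let $P_z$ be the law of standard white noise with mean $z$ on the burst and mean $0$ on the grid. Let $Q_z$ be its law with mean $z$ everywhere. By (\ref{tv}), the law of the data with trend $0$ and covariance $\gamma$ is within $C(\tau^2\sqrt M+M^4/\ell)=o(1)$ of the mixture of the $P_z$ over $z\sim N(0,\tau^2)$.

Suppose that $\hat\theta$ has maximal risk at most $(\log M)R^*(\Delta_1)$ under white noise. Then
$$Q_z(|\hat\theta-z|>\tau/2)\le32/M .$$
For $|z|\le2\tau$, the second moment of $dP_z/dQ_z$ under $Q_z$ is $\exp(Mz^2)\le\sqrt M$. By the Cauchy--Schwarz inequality, $P_z(|\hat\theta-z|>\tau/2)\to0$ uniformly in these $z$. The event $\tau\le|z|\le2\tau$ has probability greater than $0.27$. So under trend $0$ and covariance $\gamma$ we have $P(|\hat\theta|\ge\tau/2)\ge\frac14$ for large $M$. The risk there is at least $\tau^2/16\ge(\log M)R^*(\gamma)/256$. Hence $\Pi(D)\ge(\log M)/256$.

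\emph{Linear estimators.} The weights must sum to one, or the maximal risk is infinite. On the same design, either the grid or the burst therefore has total weight at least $\frac12$. In the first case the variance under $\Delta_1$ is at least $1/(4M)$, whereas $R^*(\Delta_1)\le M^{-2}$. In the second case use the covariance $\Delta_\ell$, under which the burst and the grid are independent. By the last statement of Theorem \ref{known}, applied to the burst, the variance is at least $\frac14(1-M^2/\ell)$, whereas $R^*(\Delta_\ell)\le1/M$. So $\Pi_{\rm lin}(D)\ge c\sqrt N$.

For the upper bound take any design, and let $n_m$ be its number of cells of level $m$. Let $k$ be the highest level with $n_k\ge\sqrt N$. Let $w$ be uniform on a set containing one observation from each cell of level $k$. At level $m$, the sum $\sum_Iw(I)^2$ equals $1/n_k$ if $m\le k$, and is at most one if $m>k$. In both cases it is at most $\sqrt N/n_m$. Every probability vector $u$ has $\sum_Iu(I)^2\ge1/n_m$. Since $\En^*$ is a nonnegative combination of these sums, Lemma \ref{geometry}(a) gives
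$$\En(w)\le3\En^*(w)\le3\sqrt N\,\En^*(u)\le6\sqrt N\,\En(u).$$
Thus $\En(w)\le6\sqrt NR$. Here $R=R^*$, because the best linear unbiased estimator of a Gaussian location parameter is minimax. \hfill$\square$

\subsection{Proof of Theorem \ref{slope}}
Let $\varepsilon\in(0,1)$ be a small absolute constant. Put
$$a=\lfloor\varepsilon M^{1/8}\rfloor,\qquad\tau^2=a^2/M,\qquad\ell=M^3,\qquad\ell'=M^7 .$$
The design consists of the three blocks
$$A_1=\{\ell,2\ell,\dots,M\ell\},\qquad A_2=2\ell'+A_1,\qquad A_3=2a\ell'+\{1,\dots,M\}.$$
Measure time in the trend in units of $2\ell'$, which does not change the price. The blocks then lie within $M^{-3}$ of $0$, $1$ and $a$. Consider
$$\gamma^{(1)}=\Delta_1+a^2\tau^2\Delta_\ell,\qquad\gamma^{(2)}=\Delta_1+\tau^2\Delta_{\ell'},$$
and note that $a^2\tau^2\le\varepsilon^4M^{-1/2}$. Under $\gamma^{(1)}$, fit a line through the means of $A_1$ and $A_2$. Under $\gamma^{(2)}$, use $A_1$ and $A_3$. In both cases the resulting unbiased estimators of $\beta_1$ and of $\beta_1+\beta_0/a$ have variance at most $C/M$. So $R^*(\gamma^{(1)}),R^*(\gamma^{(2)})\le C/M$ for both targets.

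Give $(\beta_0,\beta_1)$ the prior $\tau(b_0,b_1)$, where $b_0,b_1$ and the variables $\eta_j$ below are independent standard normal. Consider idealized data consisting of standard white noise plus the constants $\tau z_1$, $\tau z_2$ and $a\tau z_3$ on the three blocks, where
\begin{align*}
z&=(b_0,\ b_0+b_1,\ b_1+b_0/a+\eta_3)&&\text{in case 1},\\
z&=(b_0+\eta_1,\ b_0+b_1+\eta_2,\ b_1+(b_0+\eta_3)/a)&&\text{in case 2}.
\end{align*}
Apply (\ref{tv}) conditionally on $(b_0,b_1)$. The true and idealized mean vectors differ by $O(|b_1|M^{-5/2})$. Their covariance matrices differ in Frobenius norm by at most $\sqrt{2M}a^2\tau^2+M^2/\ell$ in case 1, and by at most $3M^5/\ell'$ in case 2. So in both cases the true and idealized joint laws of parameter and data are within $C\varepsilon^4+o(1)$ in total variation.

As $a\to\infty$, both laws of $z$ converge to nondegenerate normal laws. Their densities are therefore bounded below by an absolute constant on the box
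$$|z_1|\le1,\qquad5\le z_2\le6,\qquad|z_3|\le1 .$$
On this box $b_1\ge4$ in case 1. In case 2, $b_1\le2$ there, except on an event of probability $o(1)$. Given $z$, the idealized data have the same law in both cases. An estimate at most $3\tau$ is wrong by at least $\tau$ in case 1, and a larger estimate is wrong by at least $\tau$ in case 2. Returning to the true laws $P_1,P_2$, every estimator satisfies
$$P_1(|\hat\beta_1-\beta_1|\ge\tau)+P_2(|\hat\beta_1-\beta_1|\ge\tau)\ge c-C\varepsilon^4-o(1).$$
Fix $\varepsilon$ so that the right side is at least $c/2$ for large $M$. One of the two maximal risks is then at least $ca^2/(4M)$. So the price is at least a constant multiple of $a^2$, which has order $N^{1/4}$.

Since $b_0/a\to0$ in probability, the same argument with margin $\tau/2$ applies to $\beta_1+\beta_0/a$. This quantity is $1/a$ times the value of the trend at time $2a\ell'$. \hfill$\square$

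\subsection{Proof of Theorem \ref{curves}}
For $w\in\mathbb R^D$ let $w_i$ be its restriction to subject $i$. Identify a function with its vector of values at the design points. Put
$$b(w)=\sup_{\phi\in\mathcal M}|w\cdot\phi-\phi^{(v)}(t)|,\qquad Q(w)=\sup_{\phi\in\mathcal M}\sum_i(w_i\cdot\phi)^2 .$$
Let $w^j$ minimize $b(w)^2+Q(w)+w^\top\Gamma_jw$, and call the minimum $F_j$.

We first compare $F_j$ with the minimax risk. The covariance matrices $\Xi$ of the curves allowed by (M1) form a convex set, and $Q(w)=\sup_\Xi w^\top\Xi w$. As $\Gamma_j$ is positive definite, $w$ may be restricted to a compact ball independent of $\Xi$. The minimax theorem gives
$$F_j=\sup_\Xi\inf_w\{b(w)^2+w^\top(\Xi+\Gamma_j)w\}.$$
The inner infimum is the minimax linear risk when $\Xi$ is known. For a linear functional over a convex symmetric set in Gaussian noise, the minimax linear risk is at most $\frac54$ times the minimax risk (Donoho 1994). Hence $F_j\le\frac54R_v(\Gamma_j)$.

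In this proof let $\kappa=\lceil C_0\log(2np)\rceil$, with $C_0=C_0(K)$ large. Assign the subjects independently and uniformly to $\kappa$ groups. For $w\in\{w^1,\dots,w^p\}$, the group estimates are $\kappa\sum_{i\in g}w_i\cdot Y=\beta_g+\zeta_g$, where
$$\beta_g=\kappa\sum_{i\in g}w_i\cdot\mu,\qquad\zeta_g=\kappa\sum_{i\in g}w_i\cdot e .$$
The averages over $g$ are $\bar\beta=w\cdot\mu$ and $\bar\zeta=w\cdot e$. Let $S(w)$ be the spread of the group estimates.

Given the assignment, the $\zeta_g$ are independent, centred and tame. By (\ref{pz}) and Hoeffding's inequality, at least $c\kappa$ of them are nonnegative and at least $c\kappa$ are nonpositive, except with probability $C\exp(-c\kappa)$. In that case
$$|\bar\zeta|\le\frac C\kappa\sum_g|\zeta_g-\bar\zeta|\le C\Big(S(w)+\frac1\kappa\sum_g|\beta_g-\bar\beta|\Big).$$
Since $E(\beta_g-\bar\beta)^2\le\kappa Q(w)$, the last average has expectation at most $\sqrt{\kappa Q(w)}$. Reassigning subject $i$ changes it by at most $2|w_i\cdot\mu|$. By the bounded differences inequality, it exceeds $2\sqrt{\kappa Q(w)}$ with probability at most $\exp(-\kappa/2)$. So, with probability at least $1-C/n$, all $p$ candidates satisfy
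$$|w\cdot Y-\mu^{(v)}(t)|\le\hat r(w):=b(w)+C\big(S(w)+\sqrt{\kappa Q(w)}\big).$$

Choose the candidate with the smallest $\hat r(w)$. Let $\hat\theta$ be the projection of $w\cdot Y$ onto $[-\bar\theta,\bar\theta]$, where $\bar\theta=\sup_{\phi\in\mathcal M}|\phi^{(v)}(t)|$. We have
$$ES(w)^2\le2\kappa\{Q(w)+\var(w\cdot e)\},\qquad\var(w\cdot e)\le Q(w)+Aw^\top\Gamma_jw .$$
Thus $E\hat r(w^j)^2\le CA\kappa F_j$, which bounds the risk on the event above. Finally, $\bar\theta\le b(w^j)+\sqrt{nQ(w^j)}$, so $\bar\theta^2\le(n+1)F_j$. The exceptional event therefore contributes at most $C\bar\theta^2/n\le CF_j$. Averaging $\hat\theta$ over the assignment gives a nonrandomized estimator with no larger risk. \hfill$\square$

\end{document}
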